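# The Logarithmic Iteration Count of Lloyd's $k$-Means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations Lloyd's $k$-means algorithm performs before it stops exactly, on $n$ independent samples from a fixed distribution. Fix $k\ge2$ and a convex body in $\mathbb R^d$. For an open and dense set of positive continuous densities on this body, the expected number of iterations is $\Theta(\log n)$. The upper bound needs no cluster structure and holds for the worst initialization, chosen after seeing the data. The lower bound holds for uniform and $k$-means++ seeding. From almost every start near a non-degenerate local minimum, the count is asymptotic to $\log n/\log(1/\rho)$, where $\rho$ is the contraction rate of the population iteration. Some densities must be excluded: two clusters on the uniform disc require $\Omega(\sqrt n)$ iterations.

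Without separation assumptions, the earlier bounds known to us are all polynomial in $n$. Our main step shows that the last phase of the algorithm, in which the centers move by about $1/n$, has bounded expected length.

## 1 Introduction

Lloyd's algorithm [1] is the standard method for clustering and vector quantization. Much of its popularity comes from its speed: it typically stops after far fewer iterations than there are data points [2]. Theory has not accounted for this. The worst case is exponential [3], and smoothed analysis gives a polynomial of high degree [4]. The gap has motivated a series of works [4, 5, 6]. Yet we know of no bound on the stopping time that is sublinear in the number of points, unless the data are assumed to form well-separated clusters.

Let $X_1,\dots,X_n$ be independent samples from a distribution $P$ on $\mathbb R^d$. For centers $c=(c_1,\dots,c_k)$, the *population risk* and the *empirical risk* are
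$$F(c)=\frac12\,\mathbb E\min_j|X-c_j|^2,\qquad F_n(c)=\frac1{2n}\sum_{i=1}^n\min_j|X_i-c_j|^2 .$$
The algorithm assigns each sample to its nearest center and moves each center to the mean of its samples. It repeats these two steps until nothing changes.

Comparing $F_n$ with $F$ describes this process only until the centers are within about $n^{-1/2}$ of a stationary point of $F$. At that time roughly $\sqrt n$ samples may still have to change cluster. The algorithm stops at the much finer scale $1/n$. There it is a discrete process, and it takes place at a location selected by the data.

We analyze the process down to that scale. If all stationary points of $F$ are non-degenerate, the algorithm stops after $O(\log n)$ iterations in expectation, simultaneously for all initializations. This hypothesis holds for an open and dense set of densities, and an arbitrarily small random reweighting achieves it almost surely. We also prove a matching lower bound and compute the leading constant near each local minimum. Finally, we show that a degenerate local minimum makes the count superlogarithmic, and that rotational symmetry raises it to $\Omega(\sqrt n)$.

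## 2 Related Work

Earlier analyses of Lloyd's algorithm fall into three groups. The first counts iterations on arbitrary or perturbed point sets. Inaba et al. [7] obtained the bound $n^{O(kd)}$ by counting Voronoi partitions. Har-Peled and Sadri [5] proved bounds that are polynomial in $n$ and the spread of the data in special cases. Arthur and Vassilvitskii [6] gave a superpolynomial lower bound, and Vattani [3] gave an exponential one in the plane. Arthur et al. [4] proved that the smoothed count is polynomial in all parameters, with exponent $34$ in $n$.

The second group assumes that true clusters exist. Kumar and Kannan [8] and Lu and Zhou [9] showed that the error decreases geometrically when the clusters are separated and the initialization is accurate. These results do not apply to overlapping or unclustered data, or to arbitrary initializations.

The third group studies convergence rather than exact termination. Kieffer [10] and Du et al. [11] analyzed the population iteration, and Emelianenko et al. [12] proved that its centers do not collide. Sabin and Gray [13] established consistency of the empirical iteration. Pollard [14] computed the Hessian of $F$ and proved a central limit theorem for the empirical minimizer. Recently, Pokojovy et al. [15] bounded the number of iterations by the initial cost divided by a stopping tolerance. That bound diverges as the tolerance tends to zero.

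None of these works gives a logarithmic stopping time for general data. Our proof uses several known techniques. Mei et al. [16] and Zhou and Feng [17] used uniform convergence of gradients to relate empirical stationary points to non-degenerate population ones. They also rely on convergence of Hessians, which fails here: $F_n$ is piecewise quadratic, and its Hessian misses the contribution of the cell boundaries. Comparison of sample and population iterations is standard for EM [18]. Dwivedi et al. [19] localized this comparison and found polynomially slow convergence in singular models. Those analyses end at statistical precision. Our treatment of the scale $1/n$ is a discrete analogue of the Kac–Rice first-moment computation [20].

## 3 Preliminaries

The integers $k\ge2$ and $d\ge1$ are fixed. We write $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one as $n\to\infty$". The following assumption is in force throughout.

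**Assumption 1.** $P$ is supported on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Its density $p$ is continuous and positive on $\Omega$.

A *configuration* is a tuple of $k$ distinct points of $\Omega$, and $\mathcal C$ is the set of configurations. The *label* of $x\in\Omega$ under $c$ is the smallest $j$ that minimizes $|x-c_j|$. The cell $V_j(c)$ is the set of points with label $j$. It is convex, contains $c_j$, and has positive mass $m_j(c)=P(V_j(c))$.

**Population iteration.** Define
$$T(c)_j=\mathbb E[X\mid X\in V_j(c)],\qquad G(c)_j=\int_{V_j(c)}(c_j-x)\,p(x)\,dx .$$
A configuration is *stationary* if $G(c)=0$, or equivalently $T(c)=c$. A centroid lies in the interior of its cell. Hence $T$ maps $\mathcal C$ into its interior, which therefore contains all stationary points.

On this interior $F$ is $C^2$, with gradient $G$ and Hessian $H=M-B$ (Lemma 4). Here $M=\operatorname{diag}(m_1I_d,\dots,m_kI_d)$ and
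$$v^{\top}Bv=\sum_{i<j}\frac1{|c_i-c_j|}\int_{\Gamma_{ij}}\big(\langle x-c_j,v_j\rangle-\langle x-c_i,v_i\rangle\big)^2p(x)\,d\sigma(x).\tag{1}$$
The set $\Gamma_{ij}$ is the common face of cells $i$ and $j$, and $\sigma$ is $(d-1)$-dimensional measure.

At a stationary point $c^*$, the Jacobian of $T$ is $A=M^{-1}B$. It is self-adjoint and positive semidefinite for the inner product defined by $M$. We write $\rho=\rho(c^*)$ for its largest eigenvalue. Some face has positive measure, so $B\ne0$ and $\rho>0$.

**Empirical iteration.** Let $T_n(c)_j$ be the mean of the samples in $V_j(c)$, or $c_j$ if there are none. This point lies in $V_j(c)$, so $T_n$ maps $\mathcal C$ into itself. Lloyd's algorithm is the iteration $c^{t+1}=T_n(c^t)$. Its iteration counts are
$$N_n(c^0)=\min\{t\ge0:c^{t+1}=c^t\},\qquad N_n^*=\max_{c^0\in\mathcal C}N_n(c^0).$$

*Uniform seeding* chooses $c^0$ as $k$ distinct samples, uniformly at random. The *$k$-means++ seeding* [21] chooses the first center uniformly among the samples. It chooses each further center with probability proportional to its squared distance from the earlier ones.

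## 4 Results for Non-degenerate Densities

We first show that non-degeneracy is typical. We then bound the iteration count and identify its leading constant.

### 4.1 Genericity of Non-degenerate Densities

**Definition 1.** A stationary point is *non-degenerate* if its Hessian is invertible, that is, if $1$ is not an eigenvalue of $A$. A density is *non-degenerate* if all its stationary points are.

A local minimum has $\rho\le1$, and it is non-degenerate exactly when $\rho<1$. Definition 1 allows saddle points and suboptimal local minima.

**Theorem 1.** *Among the densities on $\Omega$ that satisfy Assumption 1, the non-degenerate ones are open and dense in the supremum norm. Moreover, for every such $p$ there are $D$ and $q_0>0$ with the following property. For Lebesgue-almost every polynomial $q$ of degree at most $D$ with $\sup_\Omega|q|<q_0$, the density proportional to $p(1+q)$ is non-degenerate.*

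Thus the hypothesis does not ask for clusters. It holds, for example, for densities arbitrarily close to the uniform one.

### 4.2 Logarithmic Termination from Every Initialization

Put $\kappa=(d+1)k(k-1)/2$.

**Theorem 2.** *Suppose that $p$ is non-degenerate. There is $C=C(\Omega,p,k)$ such that, for all $n\ge2$ and $u\ge0$,*
$$\mathbb P\big(N_n^*>C\log n+u\big)\le C\exp\big(-u^{1/\kappa}/C\big).$$
*In particular, $\mathbb E N_n^*=O(\log n)$. In addition, the expected number of labelings of the sample induced by fixed points of $T_n$ is bounded in $n$.*

The maximum over initializations is inside the probability. The theorem therefore covers every seeding rule, including runs that end near saddle points. Each iteration costs $O(nkd)$ operations, so the expected total cost is $O(n\log n)$. The last assertion says that more data do not create a growing number of possible outputs.

### 4.3 The Leading Constant

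Let $c^*$ be a non-degenerate local minimum. We call $c\in\mathcal C$ *slow* if its population orbit converges to $c^*$ at the slowest possible rate:
$$T^t(c)\to c^*,\qquad\limsup_{t\to\infty}|T^{t+1}(c)-T^t(c)|^{1/t}=\rho .$$

**Theorem 3.** *Let $c^*$ be a non-degenerate local minimum and let $\ell=1/\log(1/\rho)$.*

*(a) Almost every configuration in some neighborhood of $c^*$ is slow.*

*(b) If $c$ is slow and $\varepsilon>0$, then $c$ has a neighborhood $O$ in $\mathcal C$ such that, w.h.p.,*
$$\sup_{c'\in O}\left|\frac{N_n(c')}{\log n}-\ell\right|\le\varepsilon .$$

*(c) $N_n(c^*)/\log n\to\ell/2$ in probability.*

By (b) and (c), starting exactly at the population solution saves only half of the iterations. The other half is spent between the scales $n^{-1/2}$ and $n^{-1}$.

**Corollary 1.** *If $p$ is non-degenerate, the expected iteration count is $\Theta(\log n)$ under uniform seeding, under $k$-means++ seeding, and for the worst initialization.*

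**Remark 1.** For the uniform distribution on $[0,1]$, the map $T$ is affine on ordered configurations. It updates the cell boundaries by $b_j\mapsto(b_{j-1}+2b_j+b_{j+1})/4$, with $b_0=0$ and $b_k=1$. Hence $\rho=\cos^2(\pi/2k)$, and almost every start is slow. The count is asymptotic to $\log_2n$ for $k=2$, and $\ell\sim4k^2/\pi^2$ for large $k$.

**Remark 2.** The constant in Theorem 2 depends on the distribution, on $k$ and on $d$, and we do not bound it explicitly. Our results determine the dependence on $n$. They do not replace the smoothed bound of [4] when $k$ or $d$ grows with $n$.

## 5 Results for Degenerate Densities

A single degenerate local minimum rules out the conclusion of Theorem 2.

**Theorem 4.** *If $c^*$ is stationary and $\rho(c^*)=1$, then $N_n(c^*)/\log n\to\infty$ in probability.*

When the degeneracy comes from rotational symmetry, the loss is polynomial.

**Theorem 5.** *Let $d\ge2$, let $\Omega$ be the unit ball, and let $p$ be radial. Let the stationary point $c^*$ be a local minimum. For every $\beta>0$ there is $a>0$ such that*
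$$\liminf_{n\to\infty}\mathbb P\big(N_n(c^*)\ge a\sqrt n\big)\ge1-\beta .$$
*Suppose also that $\ker H(c^*)$ is the tangent space of the rotation orbit of $c^*$. Then $N_n(c^*)$ can be replaced by $\min_{c\in O}N_n(c)$, where $O$ is a neighborhood of $c^*$ that does not depend on $n$.*

**Corollary 2.** *For the uniform distribution on the unit disc and $k=2$, the expected iteration count under uniform or $k$-means++ seeding is $\Omega(\sqrt n)$.*

Consequently, no assumption on the size or smoothness of the density alone can give a bound below $\sqrt n$. By Theorems 1 and 2, an arbitrarily small change of this density reduces the count to $O(\log n)$.

## 6 Proof Roadmap

All proofs are in the appendices. Theorem 2 is proved at three scales.

Away from the stationary points, the population gradient is bounded below, even when centers nearly collide. By uniform convergence, each iteration there lowers $F_n$ by a constant. There are therefore only $O(1)$ such iterations.

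Near a stationary point, we compare the increments of $T_n$ with those of the linear map $A$. Around a fixed configuration $g$, the error is a small multiple of the distance to $g$, plus a term of order $\Lambda(g)/n$. The *roughness* $\Lambda(g)$ has exponential tails. If $g$ is an approximate fixed point, a visit spends $O(\log n)$ iterations outside a ball of radius $O(\Lambda(g)/n)$ around $g$. Inside this ball only $O(\Lambda(g))$ samples can change label, which allows $O(\Lambda(g)^\kappa)$ iterations.

The approximate fixed point depends on the data, and a union bound over its location would only give $O(\log^\kappa n)$ iterations. The key observation removes this loss. Roughness depends only on samples near the cell boundaries. Samples deep inside the cells shift the empirical gradient by a random vector of size $n^{-1/2}$ that has a density. Even conditionally on its roughness, a given point of a grid of mesh $1/n$ is therefore an approximate fixed point with probability about $n^{-kd/2}$. This cancels the number of candidate grid points.

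Theorem 1 follows from Sard's theorem. Theorems 3 and 4 track the component of each step in the top eigenspace of $A$. For Theorem 5, we show that the centers must travel a constant distance while the risk decreases by only $O(n^{-1/2})$.

## 7 Conclusion

For generic densities on a convex body, Lloyd's algorithm stops after $\Theta(\log n)$ iterations in expectation, whether or not the data have clusters. The local constant is determined by the population Hessian, and symmetry can raise the count to $\Omega(\sqrt n)$. We leave open the case of unbounded support and the dependence of the constants on $k$ and $d$.

## A Structure of the Appendices

Appendix B fixes notation and collects standard tools. Appendix C states the technical lemmas, proves them, and derives the results of Section 4. Appendix D proves the results of Section 5.

## B Notations and Preliminary Tools

### B.1 Notations

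The letter $C$ denotes a constant that may change from line to line. It may depend on $\Omega,p,k$ and on auxiliary parameters already fixed. It never depends on $n$, the sample, or the tail variable $u$. We write $Pf$ and $P_nf$ for population and sample averages. Probability spaces are completed, so suprema over configurations are measurable.

Let $\operatorname{sep}(c)=\min_{i\ne j}|c_i-c_j|$, and put
$$\psi_c(x)=\big(\mathbf 1_{V_j(c)}(x)\,(1,x)\big)_{j\le k},\qquad G_n(c)_j=\frac1n\sum_{i:\,X_i\in V_j(c)}(c_j-X_i).$$
Labels are determined by the signs of $\varphi_{ij}(x,c)=\frac12(|x-c_i|^2-|x-c_j|^2)$. Define the band
$$S(c,h)=\{x\in\Omega:|\varphi_{ij}(x,c)|\le2h\operatorname{diam}\Omega\ \text{ for some }i\ne j\}.$$
Each $\varphi_{ij}$ is $(2\operatorname{diam}\Omega)$-Lipschitz in $c$. It is affine in $x$, with slope $|c_i-c_j|$. Therefore
$$\psi_{c'}=\psi_c\ \text{ off }S(c,h)\ \text{ if }|c'-c|\le h,\qquad P(S(c,h))\le\frac{Ch}{\operatorname{sep}(c)}.\tag{2}$$
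In particular, $P\psi_c$, $G$ and $T$ are locally Lipschitz on $\mathcal C$.

### B.2 Standard Lemmas

**Lemma 1** ([22], Theorem 12.5 and Chapter 13). *Half-spaces in $\mathbb R^d$ cut at most $(b+1)^{d+1}$ subsets out of $b$ points. If a class of sets cuts at most $K$ subsets out of any $n$ points, then $\mathbb P(\sup|P_n-P|>\varepsilon)\le8Ke^{-n\varepsilon^2/32}$, where the supremum is over the class.*

Apply this to intersections of $k$ half-spaces, and write each coordinate of $x$ as a constant plus an integral of half-space indicators. For each fixed $\varepsilon>0$ we obtain
$$\mathbb P(\mathcal E_\varepsilon)\ge1-Ce^{-n/C},\qquad\text{where }\ \mathcal E_\varepsilon=\Big\{\sup_{c\in\mathcal C}|P_n\psi_c-P\psi_c|\le\varepsilon\Big\}.\tag{3}$$
By taking $\varepsilon$ small, we can make $G_n-G$ uniformly small on $\mathcal C$ on this event. The same holds for $T_n-T$ on any compact subset of $\mathcal C$.

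**Lemma 2** ([23], Theorem 19.5). *A bounded class of measurable functions whose $L^2(P)$ bracketing numbers at scale $\varepsilon$ grow at most polynomially in $1/\varepsilon$ is Donsker. In particular, $\sqrt n(P_n-P)f$ is uniformly $O_P(1)$ on the class and asymptotically equicontinuous in $L^2(P)$.*

The next lemma is the classical counting argument [7].

**Lemma 3.** *For every $c\in\mathcal C$,*
$$F_n(c)-F_n(T_n(c))\ge\frac12\sum_jP_n(V_j(c))\,|T_n(c)_j-c_j|^2\ge\frac12|G_n(c)|^2.\tag{4}$$
*The iterates $c^t$ with $t<N_n(c^0)$ induce distinct labelings of the sample. A set of configurations over which at most $b$ samples change label induces at most $(b+1)^\kappa$ labelings. In particular, $N_n^*\le(n+1)^\kappa$.*

*Proof.* Let $W(c)$ be the within-cluster sum of squares of the labeling induced by $c$, divided by $2n$. The middle term of (4) equals $F_n(c)-W(c)$, and $F_n(T_n(c))\le W(c)$. The second inequality in (4) uses $P_n(V_j)\le1$.

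For $t<N_n(c^0)$ we get $F_n(c^{t+1})\le W(c^t)<F_n(c^t)$. Thus $W(c^t)$ decreases strictly, and no labeling repeats. Labels are determined by $k(k-1)/2$ half-spaces, so Lemma 1 gives the count. ∎

## C Proofs for Non-degenerate Densities

### C.1 Technical Lemmas

For a continuous function $f$ on $\Omega$, let $G_f$ and $H_f$ denote $G$ and $H$ with $f$ in place of $p$. Both are linear in $f$. Lemma 4 is a version of Pollard's formula [14], and Lemma 5 is related to the non-collision result of [12]. We prove both in the form needed here.

**Lemma 4.** *On the interior of $\mathcal C$, the map $G_f$ is $C^1$ with Jacobian $H_f$. Also $T$ is $C^1$ there, and $\nabla F=G$.*

**Lemma 5.** *Let $0<p_-\le p_+$. There is $\varepsilon_0>0$ such that $|G_f(c)|\ge\varepsilon_0$ whenever $p_-\le f\le p_+$ and $\operatorname{sep}(c)<\varepsilon_0$.*

For the remaining lemmas, fix a stationary point $c^*$ with its matrices $M$ and $A$. Put
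$$\|v\|^2=v^\top Mv,\qquad U(r)=\{c:\|c-c^*\|\le r\}.$$
Choose a ball $U_0=U(r_0)$ in the interior of $\mathcal C$. Take it small enough that there are congruent axis-parallel cubes $Q_j$, centered at $c^*_j$, with
$$Q_j\subset V_j(c)\qquad\text{for all }c\in U_0 .$$
Let $\mathcal G=c^*+n^{-1}\mathbb Z^{kd}$. Write $[c]$ for the point of $\mathcal G$ obtained by rounding each coordinate toward $c^*$. Rounding preserves every $U(r)$, and $|c-[c]|\le\sqrt{kd}/n$.

Let $b(g,h)$ count the samples whose label is not constant on $\{c\in U_0:|c-g|\le h\}$. Let
$$D_n(c,g)=n(P_n-P)(\psi_c-\psi_g).$$
By (2), we can fix $C_1$ with $2P(S(g,h))\le(C_1-1)h$ for all $g\in U_0$ and $h>0$. Given $\omega>0$, the *roughness* $\Lambda(g)$ is the least $\lambda\ge1$ such that
$$|D_n(c,g)|\le\omega n|c-g|+\lambda\quad(c\in U_0),\qquad b(g,z/n)\le C_1z+\lambda\quad(z=1,2,\dots).$$

**Lemma 6.** *For each $\omega>0$, we have $\mathbb P(\Lambda(g)>u)\le Ce^{-u/C}$ for all $g\in\mathcal G\cap U_0$ and $u\ge0$.*

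**Lemma 7.** *Let $\eta>0$. For all sufficiently small $r,\omega,\varepsilon>0$, the following holds on $\mathcal E_\varepsilon$. For $c\in U(r)$ and $g\in\mathcal G\cap U(r)$,*
$$\|T_n(c)-T_n(g)-A(c-g)\|\le\eta\|c-g\|+C\Lambda(g)/n.\tag{5}$$
*Moreover, w.h.p., all $c,c'\in U(r)$ with $\|c-c'\|\ge(\log n)^2/n$ satisfy*
$$\|T_n(c)-T_n(c')-A(c-c')\|\le2\eta\|c-c'\|.\tag{6}$$

**Lemma 8.** *Let $c^*$ be non-degenerate and put $\gamma=\min\{1/2,\operatorname{dist}(1,\operatorname{spec}A)\}$. Take $0<\eta\le\gamma/8$, and take $r$ as in Lemma 7. There are a random point $\hat g\in U(r)$ and a random variable $L\in[1,\infty]$ with*
$$\mathbb P(L>u)\le Ce^{-u/C}+Ce^{-n/C}.$$
*Whenever $L$ is finite, the following hold with $\delta=C_2L/n$, for a constant $C_2\ge1$.*

*(i) $\|\hat g-c^*\|\le CL/\sqrt n$.*

*(ii) $\|T_n(c)-\hat g-A(c-\hat g)\|\le\eta\|c-\hat g\|+\delta$ for all $c\in U(r)$.*

*(iii) For each fixed $K$, the configurations $c\in U(r)$ with $\|c-\hat g\|\le K\delta$ induce at most $CL^\kappa$ labelings.*

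**Lemma 9.** *In the setting of Lemma 8, suppose that $L$ is finite. Before termination, a run can spend at most $C\log n+CL^\kappa$ consecutive iterations in $U(r)$.*

Let $\Pi$ be the projection onto the top eigenspace of $A$, orthogonal for $\|\cdot\|$. Let $\rho'<\rho$ be the next eigenvalue, or $0$ if there is none. Define the cone $\mathcal K_\theta=\{x:\|\Pi x\|\ge\theta\|x-\Pi x\|\}$.

**Lemma 10.** *For $\theta>0$ and $0<\zeta<\rho$, there is $\eta_0>0$ with the following property. If $x\in\mathcal K_\theta$ and $\|x'-Ax\|\le\eta_0\|x\|$, then $x'\in\mathcal K_\theta$ and $\|\Pi x'\|\ge(\rho-\zeta)\|\Pi x\|$.*

### C.2 Proofs of Technical Lemmas

#### C.2.1 Proof of Lemma 4

Let $f$ be continuous on $\Omega$ and put $I(c)=\int_{V_j(c)}f$. We show that $I$ is $C^1$, with
$$DI(c)v=\sum_{i\ne j}\int_{\Gamma_{ij}}f(y)\,\frac{\langle y-c_j,v_j\rangle-\langle y-c_i,v_i\rangle}{|c_i-c_j|}\,d\sigma(y).\tag{7}$$

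Pass from $V_j(c)$ to $V_j(c+v)$ by replacing its $k-1$ half-spaces one at a time. For the half-space belonging to $i$, write $x=y+s\nu$. Here $y$ lies on the bisector of $c_i$ and $c_j$, and $\nu=(c_j-c_i)/|c_j-c_i|$. The half-space changes from $\{s>0\}$ to $\{s>-h(y)\}$. The function $h(y)$ equals the fraction in (7) plus $O(|v|^2)$, uniformly for bounded $y$.

This bisector meets the interior of the convex set $\Omega$, so it meets $\partial\Omega$ in a $\sigma$-null set. It also differs from every other bisector of $c_j$, because reflecting $c_j$ in it gives $c_i$. Hence, at almost every $y$, the indicators of $\Omega$ and of the other half-spaces are constant for small $s$ and $v$. Integrating in $s$ and applying dominated convergence gives (7).

To see that (7) is continuous in $c$, write nearby bisectors as graphs over this one and apply dominated convergence again.

Applying (7) to $f(x)$ and to $xf(x)$ gives $DG_f=H_f$, once the two contributions of each face are combined. It also shows that $T$ is $C^1$. Finally, the integrand of $F$ is Lipschitz in $c$ and differentiable at $c$ for almost every $x$. This gives $\nabla F=G$. ∎

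#### C.2.2 Proof of Lemma 5

Suppose that along a sequence of pairs $(c,f)$ we have $\operatorname{sep}(c)\to0$ and $G_f(c)\to0$. Pass to a subsequence along which all centers converge. At least two have a common limit $z$. Let $I$ index all centers with this limit.

The cells indexed by $I$ eventually cover a fixed neighborhood of $z$ in $\Omega$. Along a further subsequence, some $j\in I$ therefore has $\operatorname{vol}V_j(c)\ge v_0>0$.

Take $i\in I\setminus\{j\}$ and $\nu=(c_j-c_i)/|c_j-c_i|$. On $V_j(c)$ we have $\langle x-c_j,\nu\rangle\ge-|c_i-c_j|/2$. Choose $w>0$ so that every slab of width $2w$ meets $\Omega$ in volume at most $v_0/2$. Eventually $\langle x-c_j,\nu\rangle>w$ on a part of $V_j(c)$ of volume at least $v_0/2$. Thus
$$-\langle G_f(c)_j,\nu\rangle\ge\tfrac12p_-wv_0-\tfrac12p_+|c_i-c_j|\operatorname{vol}\Omega .$$
The right side has a positive limit, which is a contradiction. ∎

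#### C.2.3 Proof of Lemma 6

We use two elementary bounds. First, if $|Y|\le K$ and $|\theta|K\le1$, then
$$\mathbb Ee^{\theta(Y-\mathbb EY)}\le\exp\big(\theta^2K^2\,\mathbb P(Y\ne0)\big).$$
This follows from $e^x\le1+x+x^2$ on $[-1,1]$. Second, a binomial variable with mean $\mu$ exceeds $u$ with probability at most $e^{2\mu-u}$.

Take $g'\in\mathcal G\cap U_0$ and put $z=n|g'-g|$. The function $\psi_{g'}-\psi_g$ is bounded. By (2), it is nonzero with probability at most $Cz/n$. Apply the first bound to each coordinate, with $|\theta|$ a small constant depending on $\omega$. This gives
$$\mathbb P\big(|D_n(g',g)|>(\omega z+u)/2\big)\le Ce^{-(z+u)/C}.$$

If $[c]=g'$, then $|D_n(c,g')|\le C+CnP_n(S(g',\sqrt{kd}/n))$. The binomial count on the right has bounded mean. Hence
$$\mathbb P\Big(\sup_{c\in U_0:\,[c]=g'}|D_n(c,g')|>(\omega z+u)/2\Big)\le Ce^{-(z+u)/C}.$$

The series $\sum_{w\in\mathbb Z^{kd}}e^{-|w|/C}$ converges, so we can sum both estimates over $g'$. Outside an event of probability $Ce^{-u/C}$, every $c\in U_0$ then satisfies
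$$|D_n(c,g)|\le\omega n|c-g|+u+\omega\sqrt{kd}.$$

Finally, $b(g,z/n)\le nP_n(S(g,z/n))$. By the choice of $C_1$, this exceeds $C_1z+u$ with probability at most $e^{-z-u}$. Summing over $z\ge1$ completes the proof. ∎

#### C.2.4 Proof of Lemma 7

We have $T(c)=R(P\psi_c)$ and $T_n(c)=R(P_n\psi_c)$, where $R((m_j,y_j)_j)=(y_j/m_j)_j$. On $U_0$, and on $\mathcal E_\varepsilon$ with $\varepsilon$ small, all masses are bounded below. The arguments of $R$ therefore lie in a fixed compact convex set on which $R$ is smooth.

Integrating along segments gives
$$T(c)-T(g)=\bar R\,P(\psi_c-\psi_g),\qquad T_n(c)-T_n(g)=\bar R_n\,P_n(\psi_c-\psi_g).$$
Here $\bar R$ and $\bar R_n$ are averaged Jacobians of $R$. They are bounded and differ by at most $C\varepsilon$. Also $|P(\psi_c-\psi_g)|\le C|c-g|$ by (2). The two increments thus differ by at most
$$C\varepsilon|c-g|+C|D_n(c,g)|/n\le C(\varepsilon+\omega)|c-g|+C\Lambda(g)/n,$$
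where $C$ does not depend on $\varepsilon$ or $\omega$. Since $T$ is $C^1$, the map $T-A$ is $(\eta/2)$-Lipschitz on $U(r)$ for small $r$. This proves (5).

The set $\mathcal G\cap U_0$ has $O(n^{kd})$ points. By Lemma 6, w.h.p. all of them have $\Lambda(g)\le C\log n$. Apply (5) to $c$ and to $c'$ with $g=[c']$, and subtract. The left side of (6) is then at most $\eta\|c-c'\|+C(\log n)/n$. This gives (6) for large $n$. ∎

#### C.2.5 Proof of Lemma 8

Take $\omega$ and $\varepsilon$ as in Lemma 7. We may assume that $n$ is large, since for bounded $n$ we can set $L=\infty$. Put $e(c)=T_n(c)-c$, and let $\hat g$ minimize $\|e\|$ over $\mathcal G\cap U(r)$. On $\mathcal E_\varepsilon$, inequality (5) reads
$$\|e(c)-e(g)+(I-A)(c-g)\|\le\eta\|c-g\|+C\Lambda(g)/n.\tag{8}$$

**Step 1. Locate $\hat g$.** Let $Y=\sqrt n\,|(P_n-P)\psi_{c^*}|+\Lambda(c^*)$. Hoeffding's inequality and Lemma 6 give $\mathbb P(Y>u)\le Ce^{-u/C}$. On $\mathcal E_\varepsilon$,
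$$\|e(\hat g)\|\le\|e(c^*)\|\le CY/\sqrt n .$$
Use (8) with $g=c^*$ and $c=\hat g$, together with $\|(I-A)v\|\ge\gamma\|v\|$. This yields
$$\|\hat g-c^*\|\le CY/\sqrt n.\tag{9}$$

**Step 2. Bound the residual at $\hat g$.** Suppose also that $Y\le a_0\sqrt n$, for a small constant $a_0>0$. Then the point $c=\hat g+(I-A)^{-1}e(\hat g)$ lies in $U(r)$. Minimality of $\hat g$ and (8) give
$$\|e(\hat g)\|\le\|e([c])\|\le\frac\eta\gamma\|e(\hat g)\|+\frac{C\Lambda(\hat g)}n .$$
The rounding error is absorbed in the last term because $\Lambda\ge1$. Since $\eta/\gamma\le1/8$ and $|G_n|\le|e|$, there is a constant $C_3$ with
$$n\|e(\hat g)\|\le C_3\Lambda(\hat g),\qquad n|G_n(\hat g)|\le C_3\Lambda(\hat g).\tag{10}$$

**Step 3. Use the randomness inside the cells.** Let $p_-=\min_\Omega p$ and $\alpha=p_-\operatorname{vol}Q_1$. Generate the samples with independent tags in $\{0,\dots,k\}$. Each tag $j\ge1$ has probability $\alpha$, and a sample with this tag is uniform on $Q_j$. A sample with tag $0$ has density proportional to $p-p_-\sum_j\mathbf 1_{Q_j}$. The resulting samples have law $P$.

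Let $\mathcal F$ be generated by all tags and by the samples with tag $0$. Let $\mathcal T\in\mathcal F$ be the event that each tag $j\ge1$ occurs at least $\alpha n/2$ times. Its complement has probability at most $ke^{-\alpha n/8}$.

Points in the cubes have constant labels on $U_0$. They contribute nothing to $\psi_c-\psi_g$ or to $b(g,h)$. Hence every $\Lambda(g)$ is $\mathcal F$-measurable.

On the other hand, for fixed $g$, the vector $nG_n(g)$ is an $\mathcal F$-measurable vector minus $(Z_1,\dots,Z_k)$, where $Z_j$ is the sum of the samples with tag $j$. Given $\mathcal F$, the $kd$ coordinates of $(Z_1,\dots,Z_k)$ are independent. Each is a sum of independent uniform variables on a fixed interval.

A sum of $m\ge2$ such variables has density at most $C/\sqrt m$. This follows from Fourier inversion and $\int|\sin x/x|^m\,dx\le C/\sqrt m$. On $\mathcal T$, the conditional density of $nG_n(g)$ is therefore at most $Cn^{-kd/2}$. So on $\mathcal T$,
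$$\mathbb P\big(n|G_n(g)|\le C_3\Lambda(g)\mid\mathcal F\big)\le Cn^{-kd/2}\Lambda(g)^{kd}.\tag{11}$$

**Step 4. Sum over the grid.** Let $\mathcal A=\mathcal E_\varepsilon\cap\mathcal T\cap\{Y\le a_0\sqrt n\}$ and let $u\ge1$. On $\mathcal A\cap\{Y\le u\}$, inequality (9) confines $\hat g$ to a deterministic set of at most $C(u\sqrt n)^{kd}$ grid points. By (10), (11) and Lemma 6,
$$
\begin{aligned}
\mathbb P\big(\mathcal A,\ Y\le u,\ \Lambda(\hat g)>u\big)
&\le\sum_g\mathbb P\big(\mathcal T,\ \Lambda(g)>u,\ n|G_n(g)|\le C_3\Lambda(g)\big)\\
&\le C(u\sqrt n)^{kd}\,n^{-kd/2}\max_g\mathbb E\big[\Lambda(g)^{kd}\mathbf 1_{\{\Lambda(g)>u\}}\big]\\
&\le Ce^{-u/C},
\end{aligned}
$$
where $g$ ranges over that set.

Define $L=\max\{Y,\Lambda(\hat g)\}$ on $\mathcal A$, and $L=\infty$ elsewhere. Since $\mathbb P(\mathcal A^c)\le Ce^{-n/C}$, the tail bound follows. Property (i) is (9). Property (ii) follows from (5) and (10). For (iii), the definition of $\Lambda(\hat g)$ shows that at most $CL$ samples change label on the set in question. Lemma 3 then applies. ∎

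#### C.2.6 Proof of Lemma 9

Write $c^t-\hat g=x_t^-+x_t^+$, splitting according to the eigenvalues of $A$ below and above $1$. Put $\mu_t=\max\{\|x_t^-\|,\|x_t^+\|\}$ and $h=4\delta/\gamma$. Within the visit, $\mu_t\le2r$, and $h\ge1/n$. The eigenvalues of $A$ are nonnegative, so Lemma 8(ii) gives
$$\|x_{t+1}^-\|\le(1-\gamma)\|x_t^-\|+\tfrac\gamma4(\mu_t+h),\qquad\|x_{t+1}^+\|\ge(1+\gamma)\|x_t^+\|-\tfrac\gamma4(\mu_t+h).$$

Call a time $t$ *escaping* if $\|x_t^+\|=\mu_t\ge h$. In that case $\|x_{t+1}^+\|\ge(1+\gamma/2)\mu_t$ and $\|x_{t+1}^-\|\le\mu_t$. All later times of the visit are then escaping, and there are at most $C\log n$ of them.

Now suppose that $t+1$ is not escaping and that $\mu_{t+1}\ge h$. Then
$$h\le\mu_{t+1}=\|x_{t+1}^-\|\le(1-\gamma/2)\max\{\mu_t,h\}.$$
This forces $\mu_t>h$ and $\mu_{t+1}\le(1-\gamma/2)\mu_t$. So the non-escaping times with $\mu_t\ge h$ form an initial segment of the visit, of length at most $C\log n$.

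At all remaining times, $\|c^t-\hat g\|\le2h$. By Lemmas 3 and 8(iii), there are at most $CL^\kappa$ such times before termination. ∎

#### C.2.7 Proof of Lemma 10

For $x\in\mathcal K_\theta$ we have $\|x\|\le K\|\Pi x\|$, where $K=1+1/\theta$. Hence
$$\|\Pi x'\|\ge(\rho-\eta_0K)\|\Pi x\|,\qquad\theta\|x'-\Pi x'\|\le(\rho'+\theta\eta_0K)\|\Pi x\|.$$
Both conclusions follow for small $\eta_0$. ∎

### C.3 Proofs of Main Theorems

#### C.3.1 Proof of Theorem 1

Let $f_m\to p$ uniformly, and let $c^{(m)}$ be a zero of $G_{f_m}$. By Lemma 5, a subsequence of $c^{(m)}$ converges in $\mathcal C$. By continuity, its limit $c$ is stationary for $p$. By (1) and Lemma 4, $H_{f_m}(c^{(m)})\to H_p(c)$ along this subsequence. So a limit of degenerate densities is degenerate, which proves openness. The same argument shows that the stationary set of $p$ is compact.

Fix a stationary point $c$ of $p$, and consider the linear map $q\mapsto G_{pq}(c)$ on polynomials. Suppose that $v$ is orthogonal to its range. Then the function
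$$p(x)\sum_j\mathbf 1_{V_j(c)}(x)\langle v_j,c_j-x\rangle$$
is orthogonal to all polynomials on $\Omega$, so it vanishes almost everywhere. Every cell has nonempty interior, and hence $v=0$. The map is therefore onto $\mathbb R^{kd}$, already on polynomials of some finite degree.

Surjectivity is an open condition on $c$. By compactness, one degree $D$ works on an open set $O$ in the interior of $\mathcal C$ that contains all stationary points of $p$. By the first paragraph, there is $q_0\in(0,1/2)$ such that all zeros of $G_{p(1+q)}$ lie in $O$ when $\sup|q|<q_0$.

Restrict to such $q$ of degree at most $D$, and to $c\in O$. The map $(c,q)\mapsto G_{p(1+q)}(c)$ is then a $C^1$ submersion. Its zero set is a $C^1$ manifold whose dimension equals that of the space of $q$. The projection from this manifold to $q$ is critical exactly where $H_{p(1+q)}(c)$ is singular. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, the critical values form a null set.

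Normalizing $p(1+q)$ changes neither stationarity nor degeneracy. This proves the last assertion of the theorem, and density follows. ∎

#### C.3.2 Proof of Theorem 2

The stationary points are isolated and form a compact set, so there are finitely many. Around each, choose a ball as in Lemma 8. Take the radii and $\varepsilon$ so small that the balls are disjoint and that, on $\mathcal E_\varepsilon$, the map $T_n$ sends no point of one ball into another.

By Lemma 5 and compactness, $|G|\ge\varepsilon_1>0$ on the rest of $\mathcal C$. After decreasing $\varepsilon$, we have $|G_n|\ge\varepsilon_1/2$ there, on $\mathcal E_\varepsilon$. Since $0\le F_n\le(\operatorname{diam}\Omega)^2/2$, inequality (4) allows at most $C$ iterations outside the balls. Every run therefore makes at most $C$ visits to the balls.

On $\mathcal E_\varepsilon$, let $L$ be the largest of the finitely many variables supplied by Lemma 8. Put $L=\infty$ elsewhere. Lemma 9 and (3) give
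$$N_n^*\le C\log n+CL^\kappa,\qquad\mathbb P(L>u)\le Ce^{-u/C}+Ce^{-n/C}.$$
Consequently
$$\mathbb P(N_n^*>C\log n+u)\le Ce^{-u^{1/\kappa}/C}+Ce^{-n/C}.$$
If $u\ge(n+1)^\kappa$, the probability is zero by Lemma 3. Otherwise the last term is absorbed into the first. Integrating over $u$ bounds the expectation.

Now suppose that $L$ is finite. A fixed point $c$ of $T_n$ has $G_n(c)=0$, so it lies in one of the balls. There Lemma 8(ii) gives $(\gamma-\eta)\|c-\hat g\|\le\delta$. By Lemma 8(iii), the fixed points induce at most $CL^\kappa$ labelings. Their number never exceeds $(n+1)^\kappa$, so its expectation is bounded. ∎

#### C.3.3 Proof of Theorem 3

**Step 1. Almost every nearby point is slow.** Take $\eta_0$ from Lemma 10 with $\theta=1$ and $\zeta=\rho/2$. Choose $r$ so small that $T$ is a contraction of $U(r)$ and $T-A$ is $\eta_0$-Lipschitz there. All orbits in $U(r)$ converge to $c^*$. Since $T$ is $C^1$, their steps decay at rate at most $\rho$.

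Let $c\ne c'$ in $U(r)$ differ by a top eigenvector, and put $x_t=T^t(c)-T^t(c')$. By Lemma 10, $x_t$ stays in $\mathcal K_1\setminus\{0\}$. Since $x_{t+1}=Ax_t+o(\|x_t\|)$, we get $\|x_t\|^{1/t}\to\rho$.

If neither point were slow, summing their steps would give $\limsup\|x_t\|^{1/t}<\rho$. Thus every line parallel to a top eigenvector contains at most one point of $U(r)$ that is not slow. Fubini's theorem proves (a).

**Step 2. Upper bounds.** Fix $0<\zeta<\min\{\rho,1-\rho\}$. Apply Lemma 8 with $\eta\le\min\{\zeta,\gamma/8\}$. By (5) with $g=c^*$, the map $T_n$ sends $U(r)$ into itself w.h.p. For every $c^0\in U(r)$, Lemma 8(ii) then gives
$$\|c^t-\hat g\|\le(\rho+\zeta)^t\|c^0-\hat g\|+\frac\delta{1-\rho-\zeta}.$$
Once the first term is at most $1/n$, Lemmas 3 and 8(iii) allow only $CL^\kappa$ further iterations. Since $L=O_P(1)$, we obtain, uniformly in $c^0\in U(r)$,
$$N_n(c^0)\le\frac{\log^+(n\|c^0-\hat g\|)}{\log(1/(\rho+\zeta))}+O_P(1).\tag{12}$$
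The numerator is at most $\log n+C$. For $c^0=c^*$, it is at most $\frac12\log n+O_P(1)$ by Lemma 8(i).

**Step 3. Proof of (b).** Take $\eta_0$ from Lemma 10 for this $\zeta$ and $\theta=1$. In Step 2, require also that $2\eta\le\eta_0$.

Let $c$ be slow, with population steps $\bar s_t=T^{t+1}(c)-T^t(c)$. We claim that $\|\Pi\bar s_t\|>\|\bar s_t-\Pi\bar s_t\|$ for infinitely many $t$. Otherwise, for large $t$,
$$\|\bar s_t\|\le2\|(I-\Pi)\bar s_t\|,\qquad\|(I-\Pi)\bar s_{t+1}\|\le(\rho'+o(1))\|(I-\Pi)\bar s_t\|,$$
which contradicts slowness. Choose such a time $t_0$ with $T^{t_0}(c)$ in the interior of $U(r)$.

Write $s_t=c^{t+1}-c^t$ for the empirical steps. The map $T$ is continuous, and $T_n\to T$ locally uniformly in probability. So there are a neighborhood $O$ of $c$ and $a>0$ such that, w.h.p., every run from $O$ has
$$c^{t_0}\in U(r),\qquad s_{t_0}\in\mathcal K_1,\qquad\|\Pi s_{t_0}\|\ge a .$$

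These runs remain in $U(r)$. By (6) and Lemma 10, we have $\|\Pi s_{t_0+t}\|\ge a(\rho-\zeta)^t$ as long as the right side is at least $(\log n)^2/n$. Together with (12), this shows that w.h.p., for all $c'\in O$,
$$\frac{1-o(1)}{\log(1/(\rho-\zeta))}\le\frac{N_n(c')}{\log n}\le\frac{1+o(1)}{\log(1/(\rho+\zeta))}.$$
Taking $\zeta$ small proves (b).

**Step 4. Proof of (c).** Start at $c^*$. The vector $\sqrt n\,G_n(c^*)$ is asymptotically Gaussian. Its covariance is block diagonal, with positive definite blocks $\int_{V_j}(x-c_j^*)(x-c_j^*)^\top p$. Hence $\sqrt n\,s_0$ has a non-degenerate Gaussian limit. For every $\beta>0$ there is therefore $\theta>0$ such that, for large $n$, with probability at least $1-\beta$,
$$s_0\in\mathcal K_\theta,\qquad\|\Pi s_0\|\ge\frac\theta{\sqrt n},\qquad\|s_0\|\le\frac1{\theta\sqrt n}.\tag{13}$$

Repeat the induction of Step 3 with the cone $\mathcal K_\theta$, its constant $\eta_0$, and $a=\theta/\sqrt n$. With probability at least $1-\beta-o(1)$, it gives
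$$N_n(c^*)\ge\big(\tfrac12-o(1)\big)\frac{\log n}{\log(1/(\rho-\zeta))}.$$
Since $\beta$ and $\zeta$ are arbitrary, this and (12) prove (c). ∎

#### C.3.4 Proof of Corollary 1

Theorem 2 gives the upper bounds. For the lower bounds, let $c^*$ minimize $F$ over $\Omega^k$. Its centers are distinct, since moving a duplicate to a new point lowers $F$. It is stationary by the population version of (4). By Theorem 3, there is a nonempty open set $O$ such that, w.h.p., every run from $O$ takes at least $\frac\ell2\log n$ iterations.

The set $O$ contains a product of $k$ disjoint closed balls in $\Omega$. W.h.p., each ball contains a fixed positive fraction of the samples. Condition on such a sample, and suppose that the first $j-1$ seeds fell in their balls. The balls are a positive distance apart and $\Omega$ is bounded. So either seeding rule puts seed $j$ in ball $j$ with probability bounded below. The initialization thus lies in $O$ with probability bounded below. ∎

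## D Proofs for Degenerate Densities

### D.1 Proof of Theorem 4

Neither (13) nor Lemmas 7 and 10 use non-degeneracy. Fix $\beta>0$ and $\zeta\in(0,1)$, and take $\theta$ from (13). Take $\eta_0$ from Lemma 10, and apply Lemma 7 with $2\eta\le\min\{\eta_0,\zeta\}$. Put
$$t_n=\frac{\log n}{4\log(1/(1-\zeta))}.$$

Suppose that (6) and (13) hold and that $n$ is large. We claim that, for all $t\le t_n$,
$$s_t\in\mathcal K_\theta,\qquad\|\Pi s_t\|\ge\frac{\theta(1-\zeta)^t}{\sqrt n},\qquad\|s_t\|\le\frac{(1+\zeta)^t}{\theta\sqrt n}.$$

Assume this up to time $t$. All steps so far have length between $\theta n^{-3/4}$ and $n^{-1/4}/\theta$. Their total length is $o(1)$, so $c^t$ and $c^{t+1}$ lie in $U(r)$. Inequality (6) applies to this pair. Lemma 10 and $\|A\|=1$ then give the claim at time $t+1$.

Thus $N_n(c^*)\ge t_n$ with probability at least $1-\beta-o(1)$. Since $\zeta$ and $\beta$ are arbitrary, the theorem follows. ∎

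### D.2 Proof of Theorem 5

Shrink $U_0$ so that $F\ge F(c^*)$ on it. For $c\in U_0$, the coordinates of $\psi_c$ have polynomial bracketing numbers by (2). So do the functions $\min_j|x-c_j|^2$, which are Lipschitz in $c$. By Lemma 2 there is $K\ge1$ such that, for large $n$, with probability at least $1-\beta/2$,
$$\sup_{U_0}\big(|F_n-F|+|G_n-G|\big)\le K/\sqrt n.\tag{14}$$

**Step 1. There is no fixed point nearby.** Some center of $c^*$ is nonzero. Choose a skew-symmetric matrix $J$ that does not annihilate it, and put $\xi(c)=(Jc_j)_j$. Rotation invariance gives $\langle G(c),\xi(c)\rangle=0$. Therefore
$$Z_n(c):=\sqrt n\,\langle G_n(c),\xi(c)\rangle=\sqrt n\,\langle G_n(c)-G(c),\xi(c)\rangle .$$
The variable $Z_n(c^*)$ has a centered Gaussian limit with variance $\sum_j\int_{V_j}\langle x,Jc_j^*\rangle^2p>0$. By Lemma 2 and (2), $Z_n$ is asymptotically equicontinuous in $c$.

So there is $r>0$ such that, for large $n$, the function $Z_n$ has no zero in $U(r)$ with probability at least $1-\beta/2$. On this event, $T_n$ has no fixed point in $U(r)$. For small $r$, we also have w.h.p. that $T_n(U(r))\subset U_0$ and that the empirical masses on $U_0$ are bounded below. Work on the intersection of these events with (14).

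**Step 2. Leaving takes a long time.** Start in $U(r/4)$, and let $\tau$ be the first time outside $U(r)$. By Step 1, $\tau\le N_n(c^0)$. Put
$$\Delta_t=F_n(c^t)-F(c^*)+K/\sqrt n .$$
This sequence is nonincreasing, and it is nonnegative for $t\le\tau$. By (4),
$$\|s_t\|^2\le C(\Delta_t-\Delta_{t+1})\qquad(t<\tau).$$
Let $t_1$ be the first $t\le\tau$ with $\Delta_t\le5K/\sqrt n$, or $\tau$ if there is none. The Cauchy–Schwarz inequality gives
$$\frac{3r}4\le\sum_{t<\tau}\|s_t\|\le\sum_{t<t_1}\|s_t\|+C\Big(\frac{K\tau}{\sqrt n}\Big)^{1/2}.\tag{15}$$
If $c^0=c^*$, then $t_1=0$ by (14). So (15) gives $\tau\ge a\sqrt n$, which is the first assertion.

**Step 3. Nearby initializations.** Assume the condition on $\ker H(c^*)$. Given $c$ near $c^*$, rotate it so that its nearest point on the orbit of $c^*$ is $c^*$ itself. This changes neither $F$ nor $|G|$. Now $w=c-c^*$ is orthogonal to $\ker H$. Taylor expansion gives $|G(c)|\ge|w|/C$ and $F(c)-F(c^*)\le C|w|^2$. We may therefore choose $r$ in Step 1 so small that, for some $\mu\in(0,1)$,
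$$|G(c)|^2\ge\mu\,(F(c)-F(c^*))\qquad\text{on }U(r).$$

For $t<t_1$, inequality (14) gives $F(c^t)-F(c^*)\ge\Delta_t/2$. Thus $|G(c^t)|$ is at least of order $n^{-1/4}$, and $|G_n(c^t)|\ge|G(c^t)|/2$ for large $n$. By (4), $\Delta_{t+1}\le(1-\mu/16)\Delta_t$. It follows that
$$\sum_{t<t_1}\|s_t\|\le C\sqrt{\Delta_0}\le C\big(F(c^0)-F(c^*)+2K/\sqrt n\big)^{1/2}.$$
For large $n$ and $c^0$ in a small fixed neighborhood $O$ of $c^*$, this is at most $r/4$. Inequality (15) again gives $\tau\ge a\sqrt n$, after decreasing $a$. ∎

### D.3 Proof of Corollary 2

The centroids of two opposite half-discs are $(\pm\lambda,0)$, where $\lambda=4/(3\pi)$. They form a stationary point $c^*$ with $M=\frac12I$. Write $v_j=(v_{j1},v_{j2})$. Integrating (1) over the vertical diameter gives
$$v^\top Bv=\frac1{2\pi\lambda}\Big(2\lambda^2(v_{11}+v_{21})^2+\frac23(v_{12}-v_{22})^2\Big).$$
The eigenvalues of $A$ are therefore $1$, $16/(3\pi^2)$, $0$ and $0$. The first belongs to the rotation direction, and the others are less than $1$.

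Thus $\ker H$ is the tangent space of the orbit, and $H$ is positive definite on its orthogonal complement. The rotation and Taylor expansion used in Step 3 above show that $c^*$ is a local minimum.

Apply the second assertion of Theorem 5 with $\beta=1/2$. As in the proof of Corollary 1, w.h.p. the sample is such that either seeding rule lands in $O$ with conditional probability bounded below. The expected count is therefore $\Omega(\sqrt n)$. ∎
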